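# Online Leverage Score Sampling Needs Only Constant Oversampling for Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much oversampling is needed by the simplest method for online active linear regression. The method queries each response independently, with probability $c$ times its online leverage score, and solves the reweighted least squares problem. Existing analyses in dimension $d$ take $c \gtrsim \log d$ to obtain a spectral approximation. We prove that an absolute constant suffices when the scores are computed with a pseudo-inverse, even though the sample may then shrink some directions by a power of $d$. For every stream and every response vector, the expected excess error equals the classical first-order variance formula up to a factor $1 \pm O(1/\sqrt{c})$. In particular, $c = O(1/\epsilon)$ gives a $(1+\epsilon)$-approximation in expectation. We deduce improved query bounds and a finite-sample guarantee for online root leverage score sampling with a floor on its probabilities.

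**Keywords:** active learning, linear regression, online leverage scores, oversampling

## 1. Introduction

Does online leverage score sampling need its logarithmic oversampling factor when the only goal is regression? For ordinary leverage scores it does. If the data consist of $d$ orthogonal groups and each receives $c$ samples on average, some group is missed unless $c \gtrsim \log d$. Online scores behave differently on this example, because the first point of each group has score 1 and is always queried. Some groups are still badly underweighted, but none is lost. We ask whether the underweighted directions can harm the solution on an arbitrary stream.

Formally, a matrix $A \in \mathbb{R}^{n\times d}$ and a response vector $b \in \mathbb{R}^n$ are fixed in advance, and the rows $a_1,\dots,a_n$ are revealed in order. The response $b_i$ can be queried only when $a_i$ arrives. We want a vector whose squared error is close to $\min_x\|Ax-b\|_2^2$.

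Singh et al. (2022) analyze independent sampling by online ridge leverage scores in this setting. They obtain a $(1+\epsilon)$-approximation with probability $1-\delta$ from $O\big((d\log d + \frac{d}{\epsilon\delta})\log(1+\kappa^2)\big)$ queries, where $\kappa$ is the condition number of $A$. In their implementation they replace the ridge by a pseudo-inverse, as a practical convenience. We show that this replacement makes the $\log d$ unnecessary, whereas the ridge version needs it.

Our result differs from earlier work in two ways. First, the algorithm is unchanged. Known general methods for removing a $\log d$ factor from row sampling make the sampling decisions depend on one another, so that a spectral approximation survives (Cohen et al., 2016; Chen and Price, 2019). Here the decisions stay independent and the spectral approximation fails. Second, we determine the expected error on every instance, from above and from below. Earlier formulas for the error of sampled least squares are asymptotic, contain remainder terms, or condition on a good event (Ma et al., 2015, 2020; Niu et al., 2026).

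Our approach starts from the fact that any *fixed* direction is unlikely to be underweighted. The difficulty is that the error of the solution depends on the sample, so it could align with whichever directions are weak. We rule this out by a change of measure.

## 2. Methodology

Row $i$ is sampled independently with probability $p_i \in (0,1]$. Let $S$ be diagonal, with $S_{ii} = 1/\sqrt{p_i}$ for sampled rows and $S_{ii}=0$ for the others. Write
$$x^* \in \operatorname{argmin}_x \|Ax-b\|_2^2,\qquad \tilde x \in \operatorname{argmin}_x \|SAx-Sb\|_2^2,\qquad r = b - Ax^*,$$
taking the minimizer of least norm if there are several. Since $A^Tr=0$, we have $\|A\tilde x-b\|_2^2 = \|r\|_2^2 + \|A\tilde x - Ax^*\|_2^2$. We call the last term the *excess error*. Zero rows of $A$ do not affect it, and we discard them.

**Online Leverage Scores** Let $A_i$ consist of the first $i$ rows. The true, online, and online $\mu$-ridge leverage scores are
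$$\tau_i = a_i^T(A^TA)^+a_i,\qquad \ell_i = a_i^T(A_i^TA_i)^+a_i,\qquad \ell_i^{\mu} = a_i^T(A_i^TA_i+\mu I)^{-1}a_i .$$
Adding rows can only decrease a leverage score, so $\tau_i\le \ell_i$. We call the probabilities *$c$-admissible* if $p_i \ge \min(c\ell_i,1)$ for all $i$. The following algorithm uses the smallest such probabilities.

```
for i = 1, ..., n do
    Receive a_i and compute ℓ_i.
    With probability p_i = min(c·ℓ_i, 1), query b_i and store (a_i, b_i)/√p_i.
end
Return the least squares fit to the stored pairs.
```
Algorithm 1: The procedure of Singh et al. (2022), with the oversampling factor $c$ left free.

### 2.1 Our Main Result

When $SA$ has full column rank, $\tilde x - x^* = (A^TS^TSA)^{-1}A^TS^TSr$. If the random matrix inside the inverse were replaced by its mean, the expected excess error would be exactly
$$V = \sum_{i=1}^n \frac{1-p_i}{p_i}\,\tau_i\, r_i^2 .$$
We show that this prediction is accurate even when the matrix is far from its mean.

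**Theorem 1 (Dimension-Free Error Formula)** *There are absolute constants $c_0$ and $C$ such that, for all $A$ and $b$, all $c \ge c_0$, and all $c$-admissible probabilities,*
$$\Big(1-\frac{C}{\sqrt c}\Big)V \;\le\; \mathbb{E}\|A\tilde x - Ax^*\|_2^2 \;\le\; \Big(1+\frac{C}{\sqrt c}\Big)V. \tag{1}$$
*In particular, $\mathbb{E}\|A\tilde x-b\|_2^2 \le \big(1+c^{-1}+Cc^{-3/2}\big)\|Ax^*-b\|_2^2$.*

The expectation is unconditional. The theorem also applies at each fixed time in the stream, since admissibility passes to prefixes. We take $c_0\ge 4C^2$ from now on, so the expected excess error lies between $V/2$ and $2V$.

The proof is in Section B and has three ingredients. The inverse of the sampled Gram matrix has bounded moments in each fixed direction (Section A.1). These bounds persist when the law of the sample is reweighted by a function that cannot drop much when a row is added (Section A.2). The fitted error at a row is dominated by such a function, at a constant total cost (Section A.3).

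**Corollary 2 (Query Bounds)** *Let $\epsilon,\delta\in(0,1)$ and $c=\max(c_0,2/\epsilon)$. All query counts below are in expectation.*

*(a) Algorithm 1 satisfies $\mathbb{E}\|A\tilde x-b\|_2^2\le(1+\epsilon)\|r\|_2^2$ with $O(\epsilon^{-1}\sum_i\ell_i)$ queries. If $A_d$ has least singular value $\sigma>0$, this is $O\big(\frac d\epsilon(1+\log(\|A\|_2/\sigma))\big)$.*

*(b) Suppose $\lambda=\lambda_{\min}(A^TA)>0$ is known. Put $\theta=\delta/(8d)$ and $p_i=\min\big(c_0\ell_i^{\theta\lambda}+\frac{32}{\epsilon\delta}\ell_i^{\lambda},1\big)$. Then $\|A\tilde x-b\|_2^2\le(1+\epsilon)\|r\|_2^2$ with probability at least $1-\delta$, using $O\big(d\log d+\frac{d}{\epsilon\delta}\log(1+\kappa^2)\big)$ queries.*

*(c) For $\mu>0$, sample with $p_i=\min(c\ell_i^\mu,1)$ and minimize $\|SAx-Sb\|_2^2+\mu\|x\|_2^2$. The expected value of the full ridge objective is at most $1+\epsilon$ times its minimum, using $O(\epsilon^{-1}\log\det(I+AA^T/\mu))$ queries.*

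Part (a) improves the bound $O\big(\frac d\epsilon\,\mathrm{polylog}(d/\epsilon)\log(n\|A\|_2/\sigma)\big)$ of Chen et al. (2022). Part (b) has the hypotheses of Theorem 1 of Singh et al. (2022), and replaces their product of two logarithms by a sum. Part (c) depends only on $AA^T$, so it applies to kernels. The proofs are in Section C.

### 2.2 Another Consequence - Online Root Leverage Scores

Singh et al. (2022) observe that sampling by $\sqrt{\ell_i}$ often beats sampling by $\ell_i$, and they ask for an explanation. Theorem 1 gives one, provided the probabilities have a floor of $c_0\ell_i$.

**Corollary 3 (Root Leverage Guarantee)** *Let $\rho>0$ and $p_i=\min\big(\max(c_0\ell_i,\rho\sqrt{\ell_i}),1\big)$. Then*
$$\mathbb{E}\|A\tilde x-Ax^*\|_2^2\le \frac2\rho\sum_i\sqrt{\tau_i}\,r_i^2 .$$
*If $\tau_i\le \nu d/n$ and $\ell_i\le \nu d/i$ for all $i$, then $\rho=\frac2\epsilon\sqrt{\nu d/n}$ gives expected error at most $(1+\epsilon)\|r\|_2^2$ for every $b$, with $O\big(\nu d(\log n+1/\epsilon)\big)$ expected queries.*

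The next section shows that for Algorithm 1 the two costs multiply, even when $\nu=1$.

## 3. Examples

One family of streams shows what Theorem 1 depends on. Let $c\ge1$, and let the stream cycle $N\ge 2c$ times through the standard basis of $\mathbb{R}^d$. Then $n=Nd$ and $\kappa=1$, and the conditions of Corollary 3 hold with $\nu=1$.

**Proposition 4**

*(a) Let $N=\lfloor\lceil2c\rceil d^{1/(4c)}\rfloor$. With probability at least $1-e^{-\sqrt d/2}$, the sample of Algorithm 1 satisfies $\|SAx\|_2^2\le4d^{-1/(4c)}\|Ax\|_2^2$ for some $x\ne0$.*

*(b) Suppose instead that $p_i=c\tau_i$ or $p_i=c\ell_i^{\lambda}$, where $\lambda=\lambda_{\min}(A^TA)$ and $c\le\frac14\ln d$. If $b$ is all ones, then $r=0$, but $A\tilde x\ne b$ with probability at least $1-e^{-\sqrt d}$.*

*(c) If $b=(0,\dots,0,1)$, Algorithm 1 has $V\ge\frac1c(1-\frac cN)(1-\frac1N)\|r\|_2^2$ and makes at least $cd\ln(N/c)$ queries in expectation.*

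**The sample is not a spectral approximation** By (a), for constant $c$ even the lower half of the usual embedding guarantee fails by a power of $d$. Thus Theorem 1 cannot be obtained by sharpening a matrix concentration bound.

**The pseudo-inverse matters** By (b), constant oversampling fails for true leverage scores. It also fails for the ridge scores in the theorem of Singh et al. (2022).

**The leading constant is sharp** By (c) and the lower bound in (1), the coefficient of $c^{-1}$ in Theorem 1 cannot be reduced. For $c_0\le c\le N/2$, the expected excess error here is at least $\|r\|_2^2/(8c)$. So Algorithm 1 pays the factor $\ln(N/c)$ on top of $d/\epsilon$, and the root scores of Corollary 3 avoid this.

## 4. Conclusion and Discussion

We showed that a constant multiple of the online leverage scores makes the first-order variance formula for sampled least squares valid in every dimension. Above this floor, the probabilities can be designed by minimizing $V$, with no separate concern for stability.

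Our constants are large, and the argument only starts to apply at $c=2^{23}$. The theorem therefore settles the dependence on $d$ but does not suggest a practical value of $c$. Finding the smallest $c$ that gives a bounded approximation ratio remains open. Our proof also uses that each sampling decision adds a single row, and we do not know whether the result extends to responses queried in blocks.

## Appendix A. Intermediate Results

We first normalize the problem. Let $c>1$ and let the probabilities be $c$-admissible. By restricting to the row space, assume that $M=A^TA$ is invertible. Let $F$ be the set of rows with $p_i=1$. A row outside the span of its predecessors has $\ell_i=1$ and so belongs to $F$. Hence $M_0=\sum_{i\in F}a_ia_i^T$ is positive definite.

Move $F$ to the front of the stream. This can only decrease the online scores of the other rows. Number those rows $1,\dots,m$ in their original order, and give the rows of $F$ other labels. Put $u_i=a_i/\sqrt{p_i}$ for every row, and $M_t=M_0+\sum_{i=1}^ta_ia_i^T$. Then $M_m=M$ and
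$$u_t^TM_t^{-1}u_t\le 1/c\qquad(t=1,\dots,m). \tag{2}$$

We use the term *$c$-system* for any $M_0\succ0$, together with vectors $a_t$ and probabilities $p_t\in(0,1)$, that satisfies (2). In a $c$-system, $a_ta_t^T\preceq M_t/c$. For $\omega\subseteq[m]$ and $t\in[m]$, define
$$X(\omega)=\Big(M_0+\sum_{i\in\omega}u_iu_i^T\Big)^{-1},\qquad h_t(\omega)=u_t^TX(\omega\setminus t)\,u_t .$$
Both are nonincreasing in $\omega$. We write $\omega\sim\alpha p$ if each $t$ belongs to $\omega$ independently with probability $\alpha p_t$. The vectors $u_t$ do not change with $\alpha$.

### A.1 Moments of the Inverse in a Fixed Direction

The first part of the next lemma uses the concavity argument known from Kalman filtering with missing observations (Sinopoli et al., 2004).

**Lemma 5 (Inverse Moments)** *In a $c$-system, let $\omega\sim\alpha p$ with $0<\alpha\le1$, and fix $v\in\mathbb{R}^d$.*

*(a) If $\alpha c>1$, then $\mathbb{E}X(\omega)\preceq(\alpha-1/c)^{-1}M_m^{-1}$.*

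*(b) If $\alpha c\ge4$, then $\mathbb{E}(v^TX(\omega)v)^2\le\big(\frac4\alpha v^TM_m^{-1}v\big)^2$.*

**Proof** (a) Put $\beta=\alpha-1/c\in(0,1)$ and $X_t=X(\omega\cap[t])$. We show by induction that $\mathbb{E}X_t\preceq(\beta M_t)^{-1}$. This holds for $t=0$. By the Sherman–Morrison formula, $\mathbb{E}X_t=\mathbb{E}\Phi(X_{t-1})$, where
$$\Phi(Y)=Y-\alpha p_t\frac{Yu_tu_t^TY}{1+u_t^TYu_t}.$$
For every vector $v$,
$$v^T\Phi(Y)v=(1-\alpha p_t)\,v^TYv+\alpha p_t\min_{w\in\mathbb{R}}\big[(v-wu_t)^TY(v-wu_t)+w^2\big].$$
The right side is concave and nondecreasing in $Y\succ0$. Let $q=a_t^TM_{t-1}^{-1}a_t$. Jensen's inequality and the induction hypothesis give
$$\mathbb{E}X_t\preceq\Phi\big((\beta M_{t-1})^{-1}\big)=\frac1\beta\Big[M_{t-1}^{-1}-\frac{\alpha}{\beta+q/p_t}M_{t-1}^{-1}a_ta_t^TM_{t-1}^{-1}\Big].$$
Condition (2) says that $q/p_t\le(1+q)/c$. Hence $\beta+q/p_t\le\alpha(1+q)$, and the coefficient inside the bracket is at least $1/(1+q)$. By Sherman–Morrison again, the bracket is at most $M_t^{-1}$.

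(b) We can couple $\omega$ so that it contains two independent sets $\omega_1,\omega_2\sim\frac\alpha2p$. Then $(v^TX(\omega)v)^2\le v^TX(\omega_1)v\cdot v^TX(\omega_2)v$. Apply (a) to each factor, using $\alpha/2-1/c\ge\alpha/4$. ■

### A.2 Moments of the Inverse after Reweighting

Next, we show that a weight which is stable under adding rows cannot concentrate on samples where a given direction is weak. The stability is allowed to degrade with $h_t$, which is itself a quantity of the kind we want to bound. The order of the stream breaks this circularity.

**Lemma 6 (Reweighting)** *Let $K\ge1$, and consider a $c$-system with $c\ge20K$. Suppose that $f:2^{[m]}\to[0,\infty)$ satisfies*
$$f(\omega\cup t)\ge\frac{1-p_t}{K(1+h_t(\omega))^2}\,f(\omega)\qquad\text{whenever }t\notin\omega. \tag{3}$$
*Then for $\omega\sim p$, every fixed $v$, and $k\in\{1,2\}$,*
$$\mathbb{E}\big[f(\omega)\,(v^TX(\omega)v)^k\big]\le\big(20K\,v^TM_m^{-1}v\big)^k\,\mathbb{E}f(\omega).$$

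**Proof** Assume $\mathbb{E}f>0$, since otherwise both sides vanish. Let $Q$ be the probability measure with density $f/\mathbb{E}f$ with respect to the law of $\omega$. Put $\alpha=1/(5K)$, so that $\alpha c\ge4$. Write $\omega_{>t}$ and $\omega_{<t}$ for the parts of $\omega$ after and before $t$. We claim that
$$Q(t\in\omega\mid\omega_{>t}=\xi)\ge\alpha p_t \tag{4}$$
for every $t$ and every $\xi$ for which the condition has positive probability.

We use induction on increasing $t$. Let $E_0$ and $E_1$ be the events that $\omega_{>t}=\xi$ and, respectively, $t\notin\omega$ or $t\in\omega$. If $Q(E_0)=0$, then (4) is immediate. Otherwise, condition on $E_0$ and reveal the indices $t-1,\dots,1$ in this order. By the induction hypothesis, each index $i$ is present with conditional probability at least $\alpha p_i$. So $\omega_{<t}$ can be coupled to contain an independent sample of $[t-1]$ with probabilities $\alpha p_i$.

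We have $h_t(\omega)\le u_t^TX(\omega_{<t})u_t$ and $M_{t-1}\succeq(1-1/c)M_t$. Lemma 5(a) for the first $t-1$ rows therefore gives
$$\mathbb{E}_Q[h_t\mid E_0]\le\frac{u_t^TM_{t-1}^{-1}u_t}{\alpha-1/c}\le\frac{c}{(\alpha c-1)(c-1)}\le1 .$$
This includes the base case $t=1$, where there is nothing to reveal.

Adding $t$ maps $E_0$ bijectively to $E_1$ and multiplies unweighted probabilities by $p_t/(1-p_t)$. By (3) and Jensen's inequality,
$$\frac{Q(E_1)}{Q(E_0)}\ge\frac{p_t}{K}\,\mathbb{E}_Q\big[(1+h_t)^{-2}\mid E_0\big]\ge\frac{p_t}{4K}.$$
Thus the left side of (4) is at least $p_t/(4K+p_t)\ge\alpha p_t$, which proves the claim.

Revealing all indices in decreasing order now shows that a set drawn from $Q$ can be coupled to contain a set drawn from $\alpha p$. Lemma 5(b) gives $\mathbb{E}_Q(v^TXv)^2\le(20K\,v^TM_m^{-1}v)^2$. This is the case $k=2$, and the case $k=1$ follows by Cauchy–Schwarz. ■

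### A.3 A Stable Upper Bound on the Fitted Errors

We return to the regression problem. The sampled rows are $\bar\omega=F\cup\omega$. Put $z_i=r_i/\sqrt{p_i}$ and
$$\Delta(\omega)=\tilde x-x^*=X(\omega)\sum_{i\in\bar\omega}u_iz_i,\qquad y_i(\omega)=u_i^T\Delta(\omega).$$
The fitted error $y_i$ is defined for every row, sampled or not. For $t\in[m]\setminus\omega$, let primes denote quantities evaluated at $\omega\cup t$, and write $h=h_t(\omega)$. The standard rank-one updates are
$$X'=X-\frac{Xu_tu_t^TX}{1+h},\qquad \Delta'=\Delta+\frac{z_t-y_t}{1+h}Xu_t,\qquad z_t-y_t'=\frac{z_t-y_t}{1+h}. \tag{5}$$

We would like to apply Lemma 6 with $f=y_s^2$. However, one added row can cancel $y_s$ exactly. We replace $|y_s|$ by a larger quantity that is robust to such cancellation.

For $i,j\in\bar\omega$, let $P_{ij}=u_i^TX(\omega)u_j$. The matrix $P$ is an orthogonal projection, so
$$\sum_{j\in\bar\omega}P_{ij}^2=P_{ii}\le1. \tag{6}$$
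A *walk* is a sequence $(i_0,\dots,i_D)$ in $\bar\omega$, with $D\ge0$ and repetitions allowed, together with a starting value $G_0$ of one of two types:

- $G_0=|y_{i_0}|$, which is always allowed;
- $G_0=\sqrt{1-p_{i_0}}\,|z_{i_0}|$, which is allowed only if $D\ge1$.

Its *weight* is $2^{-D}\prod_{k=0}^DG_k$, where $G_k=|P_{i_{k-1}i_k}|\le 1$ for $k\ge1$. For $s\in\bar\omega$, let $\phi_s(\omega)$ be the supremum of the weights of walks ending at $s$.

**Lemma 7 (Stable Upper Bound)** *For every $\omega\subseteq[m]$ the following hold.*

*(a) $\phi_s(\omega)\ge|y_s(\omega)|$ for all $s\in\bar\omega$.*

*(b) $\sum_{s\in\bar\omega}\phi_s(\omega)^2\le\frac43\sum_{i\in\bar\omega}y_i^2+\frac13\sum_{i\in\omega}(1-p_i)z_i^2P_{ii}$.*

*(c) For $s\in\bar\omega$ and $t\in[m]\setminus\omega$, $\ \phi_s(\omega\cup t)\ge2^{-9}\,\dfrac{\sqrt{1-p_t}}{1+h_t(\omega)}\,\phi_s(\omega)$.*

**Proof** For (a), take $D=0$. For (b), bound the left side by the sum of the squared weights of all walks. For fixed $i_0$ and $D\ge1$, summing $\prod_{k\ge1}G_k^2$ over $i_D,\dots,i_1$ in turn gives at most $P_{i_0i_0}\le 1$, by (6). Now use $\sum_{D\ge0}4^{-D}=\frac43$ for the first type of starting value and $\sum_{D\ge1}4^{-D}=\frac13$ for the second.

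For (c), the idea is that if adding $t$ damages a walk, then $t$ provides a shortcut past the damaged part. Put
$$g_i=\frac{u_i^TXu_t}{\sqrt{1+h}}\quad(i\in\bar\omega),\qquad g_*=\frac{z_t-y_t}{\sqrt{1+h}}.$$
By (5), for $i,j\in\bar\omega$,
$$P'_{ij}=P_{ij}-g_ig_j,\qquad y'_i=y_i+g_*g_i,\qquad P'_{it}=\frac{g_i}{\sqrt{1+h}},\qquad z_t-y'_t=\frac{g_*}{\sqrt{1+h}}. \tag{7}$$
In particular, $g_i^2=P_{ii}-P'_{ii}\le1$.

Fix a walk in $\bar\omega$ that ends at $s$ and has weight $W>0$. Set $\gamma_k=|g_{i_k}|\le1$ for $0\le k\le D$. Set $\gamma_{-1}=|g_*|$ if the starting value is of the first type, and $\gamma_{-1}=0$ otherwise. Define the relative damage to factor $k$ by
$$\eta_k=\gamma_{k-1}\gamma_k/G_k\qquad(0\le k\le D).$$
By (7), the factors of the same walk after adding $t$ satisfy $G'_k\ge(1-\eta_k)G_k$. If $\sum_k\eta_k\le1/2$, this walk keeps weight at least $W/2$, which is enough.

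Otherwise, let $k^*$ be the first index with $\sum_{k\le k^*}\eta_k\ge1/4$. Then also $\sum_{k\ge k^*}\eta_k\ge1/4$. Call $k$ *heavy* if $\eta_k\ge2^{-|k-k^*|}/8$. These thresholds sum to less than $1/4$ over $k\le k^*$, and likewise over $k\ge k^*$. Hence heavy indices exist, and the first one $j$ and the last one $l$ satisfy $j\le k^*\le l$.

Indices outside $[j,l]$ are not heavy and differ from $k^*$, so their $\eta_k$ sum to at most $1/4$. Therefore
$$\prod_{k\notin[j,l]}G'_k\ge\frac34\prod_{k\notin[j,l]}G_k. \tag{8}$$
We also have
$$\gamma_{j-1}\gamma_l\ge\frac{2^{-(l-j)}}{64}\prod_{k=j}^lG_k. \tag{9}$$
Indeed, if $j=l$, the left side is $\eta_{k^*}G_{k^*}\ge G_{k^*}/8$. If $j<l$, it is at least $\gamma_{j-1}\gamma_j\gamma_{l-1}\gamma_l=\eta_j\eta_lG_jG_l$. In that case (9) follows because $j$ and $l$ are heavy and $G_k\le1$ for $j<k<l$.

If $j\ge1$, use the walk $(i_0,\dots,i_{j-1},t,i_l,\dots,i_D)$ with the same type of starting value. It has $D-(l-j)+1$ steps. By (7), the two factors involving $t$ have product $\gamma_{j-1}\gamma_l/(1+h)$. By (8) and (9), its weight is at least $\frac{3}{512}W/(1+h)$.

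If $j=0$, then $\eta_0>0$ and so $\gamma_{-1}=|g_*|$. Use the walk $(t,i_l,\dots,i_D)$, which has $D-l+1\ge1$ steps, with the larger of its two starting values. That value is
$$\max\big(|y'_t|,\sqrt{1-p_t}\,|z_t|\big)\ge\frac{\sqrt{1-p_t}}2\,|z_t-y'_t|=\frac{\sqrt{1-p_t}}2\cdot\frac{\gamma_{-1}}{\sqrt{1+h}}.$$
The first step has factor $\gamma_l/\sqrt{1+h}$. By (8) and (9), the weight is at least $\frac{3}{1024}\sqrt{1-p_t}\,W/(1+h)$.

In each case the new walk ends at $s$. Taking the supremum over the original walk proves (c). ■

## Appendix B. Main Result for the Expected Excess Error

We now combine the three lemmas with a leave-one-out identity.

**Theorem 1 (Dimension-Free Error Formula, restated)** *For $c\ge c_0$ and $c$-admissible probabilities, $\big|\mathbb{E}\|A\tilde x-Ax^*\|_2^2-V\big|\le CV/\sqrt c$. In particular, $\mathbb{E}\|A\tilde x-b\|_2^2 \le (1+c^{-1}+Cc^{-3/2})\|r\|_2^2$.*

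**Proof** Let $c\ge2^{23}$ and $\omega\sim p$. All implied constants are absolute, and all expectations are finite sums. Sums over $s$ range over $[m]$. Write
$$v_s=p_s(1-p_s),\qquad h_s=h_s(\omega),\qquad y_s^+=y_s(\omega\cup s),\qquad y_s^-=y_s(\omega\setminus s).$$
The last three depend only on $\omega\setminus s$. Define
$$\mathcal{E}=\mathbb{E}\|A\Delta\|_2^2,\qquad J=\mathbb{E}\sum_{i\in\bar\omega}y_i^2,\qquad U_k=\sum_sv_sz_s^2\,\mathbb{E}h_s^k,\qquad W_k=\sum_sv_s\,\mathbb{E}\big[h_s^k(y_s^+)^2\big].$$

*Step 1: the leading term.* Put $\bar h_s=u_s^TM^{-1}u_s=\tau_s/p_s\le1/c$, so that $V=\sum_sv_sz_s^2\bar h_s$. For $t\ge s$ we have $M_t-a_sa_s^T\succeq(1-1/c)M_t$. Hence deleting row $s$ leaves a $(c-1)$-system, whose total matrix $M-a_sa_s^T$ satisfies
$$u_s^T(M-a_sa_s^T)^{-1}u_s\le\frac{c}{c-1}\bar h_s\le\frac1{c-1}. \tag{10}$$
Lemma 5 for this system, with $\alpha=1$, gives $\mathbb{E}h_s\le\frac c{c-2}\bar h_s$ and $\mathbb{E}h_s^2=O(\bar h_s/c)$. Also $\mathbb{E}[X(\omega\setminus s)^{-1}]\preceq M$, so convexity of the inverse gives $\mathbb{E}h_s\ge\bar h_s$. Thus
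$$V\le U_1\le\frac{c}{c-2}V,\qquad U_2=O(V/c). \tag{11}$$

*Step 2: an exact identity.* For any function $\psi$,
$$\mathbb{E}\big[(\mathbf 1_{s\in\omega}-p_s)\psi(\omega)\big]=v_s\,\mathbb{E}\big[\psi(\omega\cup s)-\psi(\omega\setminus s)\big]. \tag{12}$$
By (5), $y_s^+-y_s^-=h_s(z_s-y_s^+)$.

The normal equations of the sampled problem give $\sum_{i\in\bar\omega}y_i^2=\sum_{i\in\bar\omega}z_iy_i$. Those of the full problem give $\sum_ip_iz_iy_i=r^TA\Delta=0$, where the sum is over all rows. Subtract the second identity from the first, so that the rows of $F$ cancel on the right. Applying (12),
$$J=\sum_sv_sz_s\,\mathbb{E}[y_s^+-y_s^-]=U_1-T,\qquad\text{where } T=\sum_sv_sz_s\,\mathbb{E}[h_sy_s^+]. \tag{13}$$
By Cauchy–Schwarz, $|T|\le\sqrt{U_1W_1}$.

Since $\|A\Delta\|_2^2=\sum_ip_iy_i^2$, identity (12) also gives $\mathcal{E}-J=\sum_sv_s\mathbb{E}[(y_s^-)^2-(y_s^+)^2]$. Substituting $y_s^-=y_s^+-h_s(z_s-y_s^+)$ and using (13), we obtain
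$$\mathcal{E}=U_1-3T+2W_1+\sum_sv_s\,\mathbb{E}\big[h_s^2(z_s-y_s^+)^2\big].$$
Consequently,
$$|\mathcal{E}-U_1|\le3\sqrt{U_1W_1}+2W_1+2U_2+2W_2. \tag{14}$$

*Step 3: the correlation terms.* Fix $s$, and consider the $(c-1)$-system with row $s$ deleted. For $\xi\subseteq[m]\setminus s$, let $f(\xi)=\phi_s(\xi\cup s)^2$. Since $h_t(\xi\cup s)\le h_t(\xi)$, Lemma 7(c) shows that $f$ satisfies (3) with $K=2^{18}$. Put $\zeta=20K/(c-1)$, which is at most $3/4$. Lemma 7(a), Lemma 6 with $v=u_s$, and (10) give
$$\mathbb{E}\big[h_s^k(y_s^+)^2\big]\le\zeta^k\,\mathbb{E}\,\phi_s(\omega\cup s)^2\qquad(k=1,2).$$
Multiply by $v_s\le p_s$ and sum over $s$. Then apply Lemma 7(b), noting that $P_{ii}=h_i/(1+h_i)\le h_i$ for $i\in\omega$. This yields
$$W_k\le\zeta^k\,\mathbb{E}\sum_{s\in\omega}\phi_s(\omega)^2\le\tfrac43\zeta^k(J+U_1). \tag{15}$$
In particular, $W_1\le J+U_1$. By (13),
$$J\le U_1+\sqrt{U_1W_1}\le\tfrac32U_1+\tfrac12W_1\le2U_1+\tfrac12J,$$
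so $J\le4U_1$. Now (11) and (15) give $W_k=O(V/c^k)$. Substituting into (14) and using (11) again, we get $|\mathcal{E}-V|=O(V/\sqrt c)$.

Finally, $\tau_s/p_s\le1/c$ for $s\in[m]$ implies $V\le\|r\|_2^2/c$, which gives the last claim. ■

## Appendix C. Details for the Corollaries and Examples

We use the determinant argument of Cohen et al. (2016). Since $1-\ell_i^\mu=\det(A_{i-1}^TA_{i-1}+\mu I)/\det(A_i^TA_i+\mu I)$ and $x\le-\ln(1-x)$,
$$\sum_i\ell_i^\mu\le\ln\det(I+A^TA/\mu)\le d\ln(1+\|A\|_2^2/\mu). \tag{16}$$

**Proof of Corollary 2** (a) The expected excess error is at most $2\|r\|_2^2/c$, and the expected number of queries is at most $c\sum_i\ell_i$. If $A_d$ is invertible, the same telescoping without a ridge gives $\sum_{i>d}\ell_i\le2d\ln(\|A\|_2/\sigma)$.

(b) By (16), the expected number of queries is at most
$$c_0d\ln(1+8d\kappa^2/\delta)+\frac{32d}{\epsilon\delta}\ln(1+\kappa^2),$$
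which has the stated order.

For the analysis only, prepend the rows of $(\theta M)^{1/2}$ with responses $(\theta M)^{1/2}x^*$, and sample them with probability 1. The optimum is still $x^*$, and the new residuals are zero. Since $\theta M\succeq\theta\lambda I$, the probabilities are $c_0$-admissible for the longer stream. The true scores of the original rows are at most $\tau_i$, and $\tau_i\le2\ell_i^\lambda$ because $A_i^TA_i+\lambda I\preceq2M$. So the longer stream has $V\le\epsilon\delta\|r\|_2^2/16$.

The error vector for the longer stream is $\Delta_\theta=(A^TS^TSA+\theta M)^{-1}A^TS^TSr$. By Theorem 1 and Markov's inequality, $\|A\Delta_\theta\|_2^2\le\epsilon\|r\|_2^2/4$ with probability at least $1-\delta/2$.

Let $H=M^{-1/2}A^TS^TSAM^{-1/2}$. Lemma 5(a) for the longer stream gives $\mathbb{E}\operatorname{tr}(H+\theta I)^{-1}\le2d$. So with probability at least $1-\delta/2$, we have $\lambda_{\min}(H)+\theta\ge\delta/(4d)=2\theta$, that is, $H\succeq\theta I$. In that case
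$$M^{1/2}(\tilde x-x^*)=(I+\theta H^{-1})M^{1/2}\Delta_\theta .$$
On both events together, $\|A\tilde x-Ax^*\|_2^2\le4\|A\Delta_\theta\|_2^2\le\epsilon\|r\|_2^2$.

(c) Prepend the rows of $\sqrt\mu I$ with zero responses, which require no queries. The least squares objective becomes the ridge objective, and the online scores of the original rows become $\ell_i^\mu$. Apply Theorem 1 and (16), using $\det(I+A^TA/\mu)=\det(I+AA^T/\mu)$. ■

**Proof of Corollary 3** The probabilities are $c_0$-admissible. Whenever $p_i<1$, we have $\tau_i/p_i\le\tau_i/(\rho\sqrt{\ell_i})\le\sqrt{\tau_i}/\rho$. Theorem 1 gives the error bound. Under the additional conditions this bound is at most $\epsilon\|r\|_2^2$, and
$$\sum_ip_i\le c_0\nu d(1+\ln n)+2\rho\sqrt{\nu dn}=c_0\nu d(1+\ln n)+4\nu d/\epsilon. \qquad ■$$

**Proof of Proposition 4** The $j$th copy of a basis vector has online score $1/j$, true score $1/N$, and $\lambda$-ridge score $1/(N+j)$. Different coordinates are sampled independently. We use $1-x\ge e^{-2x}$ for $0\le x\le1/2$.

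(a) Let $k=\lceil2c\rceil$ and fix a coordinate. The probability that no copy after the $k$th is sampled is
$$\prod_{j=k+1}^N(1-c/j)\ge(k/N)^{2c}\ge d^{-1/2}.$$
Independently, the sum of $S_{ii}^2$ over the first $k$ copies has mean $k$, so it is at most $2k$ with probability at least $1/2$. With probability at least $1-e^{-\sqrt d/2}$, both events occur for some coordinate. Its basis vector $x$ has $\|SAx\|_2^2/\|Ax\|_2^2\le2k/N\le4d^{-1/(4c)}$.

(b) Here $p_i\le c/N\le1/2$. Each coordinate is therefore missed entirely with probability at least $e^{-2c}\ge d^{-1/2}$. The vector $\tilde x$ is 0 on a missed coordinate, while $x^*$ is all ones.

(c) We have $r_n=\|r\|_2^2=1-1/N$ and $p_n=c/N$. The last term of $V$ alone gives the stated bound. The expected number of queries is $d\sum_{j\le N}\min(c/j,1)\ge cd\ln(N/c)$. ■

## Appendix D. Related Work

We discuss the closest work in two areas, and then the sources of our tools.

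**Randomized numerical linear algebra** Leverage score sampling for least squares goes back to Drineas et al. (2006), and online scores to Cohen et al. (2016). The usual analysis passes through a subspace embedding, and its logarithm is necessary for i.i.d. sampling (Dereziński and Warmuth, 2017; see also Epperly et al., 2026). That lower bound does not cover Algorithm 1, which keeps some rows with certainty. Recent work weakens the embedding requirement to a lower bound on singular values (Camaño et al., 2025; Townsend and Wang, 2026). By Proposition 4(a), our samples need not have this property either.

The formula $V$ is the independent-sampling form of the first-order variance studied by Ma et al. (2015, 2020). Niu et al. (2025, 2026) give refined bias and variance estimates conditioned on a high-probability event. Epperly and Webber (2026) give exact expected errors for Gaussian and random orthonormal sketches, which read every response. We know of no earlier dimension-free, two-sided estimate for independent row sampling on arbitrary data.

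**Active and online learning** The algorithm and the online root leverage variant are due to Singh et al. (2022). The variant adapts an offline proposal of Ma et al. (2020). Chen et al. (2022) treat online active $\ell_p$ regression for $p\in[1,2]$ with several stages of sampling. Offline, Chen and Price (2019) reach $O(d/\epsilon)$ queries by dependent, barrier-based sampling. Other dependent schemes appear in Dereziński et al. (2018) and Shimizu et al. (2024). Online, Cohen et al. (2016) remove the $\log d$ from spectral approximation by a barrier method. Theorem 1 shows that online regression needs no such mechanism.

**Techniques** The concavity step in Lemma 5 follows Sinopoli et al. (2004). Domination by a product measure through one-step conditional probabilities is standard (see Liggett et al., 1997), as are the leave-one-out formulas (5). Enlarging a function by geometrically damped iterates of an operator, as we do in defining $\phi_s$, is in the spirit of Rubio de Francia (1984). Controlling the solution of a random linear system through its sensitivity to single coefficients is an idea from stochastic homogenization (Marahrens and Otto, 2015). To our knowledge, the induction in Lemma 6 and the shortcut argument in Lemma 7 are new.
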